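# The Sharp Learning-Rate Threshold of Frontal Slice Descent for Tensor Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frontal slice descent (FSD), introduced by Luo and Ma, solves a t-product system $\mathcal A*\mathcal X=\mathcal B$ while reading one of the $n$ frontal slices of $\mathcal A$ per iteration. Their convergence theorem requires nearly orthogonal slices. We remove this requirement: cyclic FSD converges linearly on every uniquely solvable system when the learning rate satisfies $\alpha\|\mathcal A\|_{op}^2\le 2\pi^2/(\ln n+7)^2$. The bound is asymptotically sharp, including its constant, since no number above $2\pi^2/\ln^2 n$ can replace it. We also determine the best worst-case convergence factor asymptotically, and we treat blocks of slices and inconsistent systems. For uniform sampling with replacement, whose analysis was left open, we prove linear convergence with no logarithmic loss.

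**Key words:** tensor linear systems, t-product, frontal slice descent, learning rate, periodic iterations.

## 1. Introduction

Image and video deblurring and multi-way regression lead to systems

$$\mathcal A*\mathcal X=\mathcal B,\tag{1}$$

where $\mathcal A\in\mathbb R^{n_1\times n_2\times n}$, $\mathcal X\in\mathbb R^{n_2\times n_3\times n}$, $\mathcal B\in\mathbb R^{n_1\times n_3\times n}$, and $*$ is the t-product [5]. A Fourier transform along the third mode decouples (1), but every transformed slice depends on all frontal slices of $\mathcal A$. For settings where these are available one at a time, Luo and Ma [7] proposed frontal slice descent (FSD).

Their main theorem [7, Theorem 6] states that cyclic FSD with learning rate $\alpha$ converges if

$$\kappa+\alpha\mu(n-1)<1,\qquad \kappa=\max_i\|I-\alpha A_i^TA_i\|_2,\quad \mu=\max_{i\ne j}\|A_i^TA_j\|_2,\tag{2}$$

where $A_1,\dots,A_n$ are the frontal slices. This is mainly a restriction on the tensor. No $\alpha>0$ satisfies (2) unless $n_1\ge nn_2$ (Remark 1), so all tensors with $n\ge2$ square slices are excluded. Luo and Ma observed convergence outside (2). They asked for a necessary condition on $\alpha$ and for an analysis of sampling with replacement.

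This paper makes three contributions.

1. We prove linear convergence of cyclic FSD for every uniquely solvable system, on an explicit range of learning rates that depends only on $\|\mathcal A\|_{op}$ and $n$. The result extends to blocks and to inconsistent systems.
2. We give a matching necessary condition. The worst-case threshold for $\alpha\|\mathcal A\|_{op}^2$ is $2\pi^2/(\ln n+O(1))^2$. For condition number $K$, the best worst-case factor per sweep is $1-(2\pi^2+o(1))/(K^2\ln^2n)$ as $n,K\to\infty$.
3. We prove that uniform sampling with replacement converges linearly for $\alpha\|\mathcal A\|_{op}^2\le1/20$. The factor $\ln^2n$ is therefore a cost of the cyclic order.

**Organization.** Section 2 fixes notation and discusses earlier work, and Section 3 recalls the algorithm. Section 4 states the results, Section 5 gives examples, and Section 6 lists open questions. The proofs are in the appendices.

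## 2. Background

**Notation.** Throughout, $n\ge2$, $\mathrm i=\sqrt{-1}$ and $\omega=e^{2\pi\mathrm i/n}$. The padded slice $\tilde{\mathcal A}_i$ is obtained from $\mathcal A$ by setting all frontal slices except $A_i$ to zero. Unfolded iterates and residuals carry the Frobenius norm and inner product, conjugate-linear in the first argument. Operators acting on them carry the spectral norm. A superscript $*$ denotes the adjoint.

### 2.1. The Tensor t-product

Let $\Pi$ be the $n\times n$ cyclic down-shift, and let $\operatorname{unfold}$ stack the frontal slices of a tensor vertically. The t-product and the tensor transpose [5] are determined by

$$\operatorname{bcirc}(\mathcal A)=\sum_{i=1}^n\Pi^{i-1}\otimes A_i,\qquad \operatorname{unfold}(\mathcal A*\mathcal X)=\operatorname{bcirc}(\mathcal A)\operatorname{unfold}(\mathcal X),$$

and $\operatorname{bcirc}(\mathcal A^T)=\operatorname{bcirc}(\mathcal A)^T$. We write

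$$M=\operatorname{bcirc}(\mathcal A),\qquad L=\|\mathcal A\|_{op}=\|M\|,\qquad \sigma=\min_{\|x\|=1}\|Mx\|,\qquad K=L/\sigma .$$

A consistent system has a unique solution $\mathcal X_*$ exactly when $\sigma>0$. As in [7], we assume this throughout.

### 2.2. Related Works

Most slice-based solvers for (1) use row or column slices. They include tensor Kaczmarz methods [8, 15], sketch-and-project [14] and block Gauss–Seidel [1]. These methods evaluate the part of the residual that they need exactly, which one frontal slice does not allow. We know of no convergence theorem for FSD beyond those of [7].

Stale information is also used by incremental aggregated gradient methods and SAG [2, 6, 17], and by their compositional variant [3]. Those methods step along an aggregated gradient. FSD applies a single summand $\tilde{\mathcal A}_i^T$ to an aggregated residual, so their theorems do not cover it.

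The closest analogue of our logarithmic loss is due to Oswald [11]. He showed that a logarithm arising from triangular truncation is unavoidable in worst-case rate bounds for cyclic SOR. Oswald and Zhou [12] removed it by random reordering. For SOR the logarithm affects the rate only, whereas for FSD it decides whether the method converges.

We borrow several general techniques. Lemma 8 is the harmonic expansion of a periodic linear system [13, 16]. Combining frequency-dependent multipliers with a homotopy is standard in robust control [10]. Appendix D uses a Lyapunov function involving stored iterates, as in [6], and an auxiliary iterate in the spirit of [9].

## 3. The Frontal Slice Descent Algorithm

All three variants below are from [7]. Set $\mathcal X(t)=0$ for $t\le0$.

**Cyclic FSD.** With $i(t)=(t\bmod n)+1$, iterate for $t\ge0$

$$\mathcal R(t+1)=\mathcal B-\sum_{j=0}^{n-1}\tilde{\mathcal A}_{i(t-j)}*\mathcal X(t-j),\qquad \mathcal X(t+1)=\mathcal X(t)+\alpha\,\tilde{\mathcal A}_{i(t)}^T*\mathcal R(t+1).\tag{3}$$

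One slice is read per step, because $\mathcal R(t+1)=\mathcal R(t)-\tilde{\mathcal A}_{i(t)}*(\mathcal X(t)-\mathcal X(t-n))$ with $\mathcal R(0)=\mathcal B$. The pseudocode in [7] prints $t-n+1$ for the last index, but (3) is the iteration analyzed in its proofs.

**Block FSD.** For $s\mid n$, run (3) with period $n/s$, using sums of $s$ consecutive padded slices.

**Random FSD.** Start from $\mathcal R(0)=\mathcal B$ and draw $i=i(t)$ uniformly and independently at each step. Set $\mathcal R(t+1)=\mathcal R(t)-\tilde{\mathcal A}_i*(\mathcal X(t)-\mathcal X(k_i))$, where $k_i$ is the previous time at which $i$ was drawn, or $0$ if there is none. Update $\mathcal X$ as in (3).

For the cyclic method, put $M_t=\Pi^t\otimes A_{i(t)}$ and $e_t=\operatorname{unfold}(\mathcal X(t)-\mathcal X_*)$. Then $M=\sum_{t=0}^{n-1}M_t$ and

$$r_t=\sum_{j=0}^{n-1}M_{t-j}e_{t-j},\qquad e_{t+1}=e_t-\alpha M_t^*r_t.\tag{4}$$

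A *sweep* consists of $n$ steps. It defines a real linear map

$$\Phi_\alpha:(e_0,\dots,e_{-n+1})\mapsto(e_n,\dots,e_1),$$

whose spectral radius we denote by $\rho(\alpha)$. For every $\varrho>\rho(\alpha)$ we have $\|\mathcal X(t)-\mathcal X_*\|_F=O(\varrho^{t/n})$.

## 4. Convergence Analysis

Theorem 1 is the main guarantee, and Theorem 2 shows that it is sharp. The block, inconsistent and random cases follow.

**Theorem 1 (Convergence of cyclic FSD).** *Let (1) be consistent with a unique solution.*

*(a) If*
$$0<\alpha L^2\le\frac{2\pi^2}{(\ln n+7)^2},$$
*then $\rho(\alpha)<1$. In particular, cyclic FSD converges linearly to $\mathcal X_*$.*

*(b) If $0<\alpha L^2\le 2\pi^2/(\ln n+30)^2$, then*
$$\rho(\alpha)\le\exp\big(-(1-\varepsilon_n)\,\alpha\sigma^2\big),\qquad \varepsilon_n=\min\Big\{\frac14,\frac{26}{\ln n}\Big\}.$$

*Proof.* See Appendix A. ∎

Individual slices may be singular, zero or strongly correlated. Full gradient descent with the same learning rate has factor $1-\alpha\sigma^2$. Part (b) thus says that a sweep is asymptotically as effective as a full gradient step.

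**Remark 1.** Since $\kappa\ge1-\alpha\lambda_{\min}(A_i^TA_i)$, condition (2) forces $\lambda_{\min}(A_i^TA_i)>(n-1)\mu$ for every $i$. The Gram matrix $(A_i^TA_j)_{i,j}$ is then positive definite by block diagonal dominance. Hence $[A_1\ \cdots\ A_n]$ has independent columns, and $n_1\ge nn_2$.

On the tensors that it covers, (2) can allow larger learning rates than Theorem 1, for instance when $\mu=0$. The next theorem shows that a bound in terms of $L$ and $n$ alone cannot be asymptotically larger than ours.

**Theorem 2 (A necessary condition).** *For every $n\ge2$ and $K>1$, there is a consistent system with $\mathcal A\in\mathbb R^{(2n+1)\times(2n+1)\times n}$, $L=1$ and $\sigma=1/K$ that has the following properties.*

*(a) Cyclic FSD, started at zero, fails to converge to $\mathcal X_*$ for every*
$$\alpha\ge\bar\alpha:=\frac{2\pi^2}{(1-1/K)^2\ln^2n}.$$

*(b) For all $\alpha>0$ and $j\ge1$, $\ \|\mathcal X(jn)-\mathcal X_*\|_F\ge|1-\alpha/K^2|^j$.*

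*Proof.* See Appendix B. ∎

The logarithmic restriction is therefore present even at condition number $2$.

**Corollary 3.** *Let $\alpha_n$ be the supremum of all $c$ such that cyclic FSD converges to $\mathcal X_*$ on every uniquely solvable system with $n$ slices whenever $0<\alpha L^2\le c$. Then*
$$\frac{2\pi^2}{(\ln n+7)^2}\le\alpha_n\le\frac{2\pi^2}{\ln^2n}.$$
*Let $\rho_{n,K}$ be the supremum of $\inf_{\alpha>0}\rho(\alpha)$ over tensors with $n$ slices and condition number $K$. Then*
$$1-\rho_{n,K}=\frac{2\pi^2+o(1)}{K^2\ln^2n}\qquad\text{as }\min\{n,K\}\to\infty.$$

*Proof.* For $\alpha_n$, use Theorem 1(a) and let $K\to\infty$ in Theorem 2(a). Theorem 1(b), at its largest learning rate, gives the upper bound on $\rho_{n,K}$. The tensor of Theorem 2 has $\rho(\alpha)\ge1$ for $\alpha\ge\bar\alpha$, and $\rho(\alpha)\ge1-\bar\alpha/K^2$ otherwise. This gives the lower bound. ∎

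**Corollary 4 (Block FSD).** *Let $s\mid n$ and $2\le s<n$. Theorem 1 holds for block FSD with $n$ replaced by $n/s$ and $L$ replaced by $(1+\ln s)L$.*

*Proof.* See Appendix C. ∎

For inconsistent systems, the distance to the least squares solution is eventually of order $\alpha$.

**Theorem 5 (Inconsistent systems).** *Let $\mathcal B$ be arbitrary, let $\mathcal X_{LS}$ minimize $\|\mathcal A*\mathcal X-\mathcal B\|_F$, and let $\alpha$ be as in Theorem 1(a). Then cyclic FSD approaches an $n$-periodic sequence linearly, and*
$$\limsup_{t\to\infty}\|\mathcal X(t)-\mathcal X_{LS}\|_F\le\tfrac23(1+K)\,\alpha L\,(\ln n)\,\|\mathcal B-\mathcal A*\mathcal X_{LS}\|_F.$$

*Proof.* See Appendix C. ∎

Finally, sampling with replacement removes the logarithm.

**Theorem 6 (Random FSD).** *Let (1) be consistent with a unique solution, and let $0<\alpha L^2\le1/20$. Then random FSD satisfies, for every $t\ge0$,*
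$$\mathbb E\|\mathcal X(t)-\mathcal X_*\|_F^2\le1.11\Big(1-\frac{\alpha\sigma^2}{5n}\Big)^t\|\mathcal X_*\|_F^2.$$

*Proof.* See Appendix D. ∎

Random FSD thus needs $O(K^2)$ sweeps per digit of accuracy. For large $n$ and $K$, optimally tuned cyclic FSD needs $\Theta(K^2\ln^2n)$ in the worst case.

## 5. Examples

### 5.1. A Synthetic Worst Case

For $0\le k<n$, let $\gamma_k=1$ if $2k+1\le n$, and $\gamma_k=1/K$ otherwise. Define

$$a_t=n^{-1/2}\big(\sqrt{\gamma_k}\,\omega^{kt}\big)_{k=0}^{n-1}\in\mathbb C^n,\qquad B_t=a_ta_t^*.$$

The tensor of Theorem 2 has frontal slices

$$A_{t+1}=\begin{pmatrix}\operatorname{Re}B_t&-\operatorname{Im}B_t&0\\ \operatorname{Im}B_t&\operatorname{Re}B_t&0\\0&0&K^{-1}\mathbf 1_{\{t=0\}}\end{pmatrix},\qquad 0\le t<n.\tag{5}$$

The weights favor one half of the frequencies. This prevents cancellation in a cotangent sum and produces the factor $\ln n$.

### 5.2. Deblurring

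The blurring operators in [7], which follow [4], have slices $A_i=c_iT$ with $c_i\ge0$ and $T$ square. By Remark 1, they never satisfy (2). Here $M$ is the Kronecker product of a nonnegative circulant matrix and $T$. Hence $L=\sum_i\|A_i\|_2$, which can be computed one slice at a time. Theorem 1 applies whenever the operator is nonsingular. For the size $n=151$ used in [7], it guarantees convergence for $\alpha L^2\le0.13$.

## 6. Conclusion and Future Works

Cyclic FSD needs no orthogonality between slices, and its worst-case learning-rate threshold is asymptotically $2\pi^2/(L\ln n)^2$. Three questions remain. The exact value of $\alpha_n$ for fixed $n$ is unknown. The slices in (5) grow with $n$, so the threshold may be larger for slices of bounded size. Finally, our cyclic rate is a bound on a spectral radius, and we have not estimated the transient phase.

## Appendix A. Proof of Theorem 1

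Lemmas 7–9 express the eigenvalue problem for $\Phi_\alpha$ in Fourier coordinates. Lemmas 10 and 11 keep the eigenvalues off the unit circle, which gives (a) by continuity in $\alpha$. Lemma 12 locates the eigenvalues near $1$ and leads to (b).

Replacing $(\mathcal A,\mathcal B,\alpha)$ by $(\mathcal A/L,\mathcal B/L,\alpha L^2)$ leaves the iterates unchanged. We therefore take $L=1$ in all appendices. Put

$$N=\sqrt{8/\alpha},\qquad m=m_n=\frac1n\sum_{k=1}^{n-1}\csc\frac{\pi k}n .$$

By convexity of the cosecant,

$$m\le\int_{1/(2n)}^{1-1/(2n)}\csc\pi x\,dx=\frac2\pi\ln\cot\frac\pi{4n}\le\frac2\pi\ln\frac{4n}\pi\le\ln n.\tag{6}$$

The condition $\alpha\le2\pi^2/(\ln n+c)^2$ is equivalent to $N\ge\frac2\pi(\ln n+c)$. Thus

$$N\ge m+4.3\ \text{ in part (a)},\qquad N\ge m+18\ \text{ in part (b)}.$$

**Lemma 7.** *Let $C_k=\sum_{t=0}^{n-1}\omega^{-kt}M_t$. Then $C_0=M$ and $\|C_k\|\le1$ for all $k$. Moreover, $\sum_{t=0}^{n-1}M_t^*M_t\preceq I$ and $\sum_{t=0}^{n-1}M_tM_t^*\preceq I$.*

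*Proof.* For $Z=\operatorname{diag}(1,\omega,\dots,\omega^{n-1})$ we have $Z^{-k}\Pi Z^k=\omega^{-k}\Pi$. Hence $C_k=(Z^{-k}\otimes I)M(Z^k\otimes I)$. Parseval's identity gives $\sum_tM_t^*M_t=\frac1n\sum_kC_k^*C_k$, and likewise for the other sum. ∎

Since $\Phi_\alpha$ is real, it suffices to consider nonzero eigenvalues of the form $z=e^{-\delta+\mathrm i\theta}$ with $0\le\theta\le\pi$. For $0\le k<n$ define

$$\phi_k=\frac{\theta+2\pi k}n,\qquad \xi_k=e^{-\delta/n+\mathrm i\phi_k},\qquad g_k=\frac1n\sum_{j=0}^{n-1}\xi_k^{-j},$$

$$u_k=n(1-\xi_k^{-1}),\qquad v_k=n(1-\xi_k),\qquad w=1-z^{-1}.$$

Note that $\xi_k^n=z$ and $u_kg_k=w$.

**Lemma 8.** *If $z$ is an eigenvalue of $\Phi_\alpha$, there are $p_0,\dots,p_{n-1}$ and $q_0,\dots,q_{n-1}$, with the $q_l$ not all zero, such that*

$$p_k=g_k\sum_lC_{k-l}q_l,\qquad v_lq_l=\alpha\sum_kC_{k-l}^*p_k.\tag{7}$$

*Proof.* An eigenvector extends to a nonzero solution of (4) on $\mathbb Z$ with $e_{t+n}=ze_t$ and $r_{t+n}=zr_t$. The sequences $\xi_0^{-t}e_t$ and $\xi_0^{-t}r_t$ are $n$-periodic, so $e_t=\sum_l\xi_l^tq_l$ and $r_t=\sum_k\xi_k^tp_k$. From $M_t=\frac1n\sum_j\omega^{jt}C_j$ we obtain

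$$M_te_t=\frac1n\sum_k\xi_k^t\sum_lC_{k-l}q_l,\qquad M_t^*r_t=\frac1n\sum_l\xi_l^t\sum_kC_{k-l}^*p_k.$$

Insert these in (4) and compare coefficients. ∎

**Lemma 9.** *For $0<\theta<2\pi$, let $y=\sin(\theta/2)$ and $d_k=2n\sin(\phi_k/2)$. Then*

$$d_k\ge2y,\qquad \Big|\sum_k\frac{e^{\mathrm i\phi_k/2}}{d_k}\Big|=\frac1{2y},\qquad \sum_k\frac1{d_k}\le\frac{1+my}{2y}.$$

*Proof.* The first claim follows from $|\sin nx|\le n|\sin x|$. The second follows from $\sum_k\cot(\phi_k/2)=n\cot(\theta/2)$. For the third, Euler's formula $\pi\csc\pi x=\int_0^\infty v^{x-1}(1+v)^{-1}dv$ gives, for $0<x<1$,

$$\psi(x):=\frac1n\sum_{k=0}^{n-1}\csc\frac{\pi(x+k)}n-\csc\pi x=\frac1\pi\int_0^\infty v^{x-1}\Big[\frac{1+v+\dots+v^{n-1}}{1+v^n}-\frac1{1+v}\Big]dv.$$

The bracket is nonnegative, so $\psi$ is convex. Also $\psi(1-x)=\psi(x)$ and $\psi(0+)=m$. Hence $\psi\le m$ on $(0,1)$. Take $x=\theta/(2\pi)$. ∎

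The next lemma is the main estimate. Write $h=h(y)=\sqrt{y(1+y)/2}$. On $[0,1]$ this function is increasing and concave, and $h(y)\ge y$.

**Lemma 10.** *Let $z$ be an eigenvalue with $0<\theta\le\pi$ and $\delta\ge0$. Suppose that $\eta:=(e^\delta-1)/(2y)\le1/5$. Then*

$$Nh-\tfrac52N\eta\sqrt y\le2+my.\tag{8}$$

*If $\delta=0$, then also*

$$N^2(1-y)\le4m(2+my).\tag{9}$$

*Proof.* Let $X_{kl}=\langle p_k,C_{k-l}q_l\rangle$. Since $w\ne0$, equations (7) give the row and column sums

$$\sum_lX_{kl}=\frac{u_k}w\|p_k\|^2,\qquad \sum_kX_{kl}=\frac{\bar v_l}\alpha\|q_l\|^2.$$

Put $\beta=(\pi-\theta)/4$, so that $\cos^2\beta=(1+y)/2$ and $\sin^2\beta=(1-y)/2$. For $\delta=0$,

$$u_k=\bar v_k=\mathrm i\,d_ke^{-\mathrm i\phi_k/2},\qquad w=2ye^{2\mathrm i\beta}.$$

These numbers have modulus at least $2y$. For $\delta>0$ each changes by at most $e^\delta-1$, hence by a relative amount at most $\eta$. The relative change of $u_k/w$ is at most $2\eta/(1-\eta)\le\frac52\eta$.

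Define

$$\chi_k=-\mathrm i\,e^{\mathrm i\beta+\mathrm i\phi_k/2},\qquad a_k=\|p_k\|\sqrt{d_k/(2y)},\qquad b_l=\|q_l\|\sqrt{d_l/\alpha}.$$

Then $b\neq0$, and for some complex $\epsilon_1,\epsilon_2$ of modulus at most $\frac52\eta$,

$$\sum_{k,l}\chi_kX_{kl}=e^{-\mathrm i\beta}(1+\epsilon_1)\|a\|^2,\qquad \sum_{k,l}\chi_lX_{kl}=e^{\mathrm i\beta}(1+\epsilon_2)\|b\|^2.\tag{10}$$

Lemma 7 gives $|X_{kl}|\le\|p_k\|\|q_l\|=\frac{4\sqrt y}N\,a_kb_l/\sqrt{d_kd_l}$. Let $T_\pm$ be the matrices with entries $|\chi_l\pm\chi_k|/(2\sqrt{d_kd_l})$. Since $2\|a\|\|b\|\le\|a\|^2+\|b\|^2$,

$$\Big|\sum_{k,l}(\chi_l\pm\chi_k)X_{kl}\Big|\le\frac{4\sqrt y}N\|T_\pm\|\,(\|a\|^2+\|b\|^2).$$

Take the real part of the sum of the identities (10). When $\delta=0$, take also the imaginary part of their difference. This yields, respectively,

$$\cos\beta-\tfrac52\eta\le\frac{4\sqrt y}N\|T_+\|,\qquad \sin\beta\le\frac{4\sqrt y}N\|T_-\|.\tag{11}$$

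Because $|\phi_k-\phi_l|<2\pi$, we have $|\chi_k+\chi_l|=2\cos\frac{\phi_k-\phi_l}4$. So $T_+$ is the Gram matrix of the planar vectors $d_k^{-1/2}(\cos\frac{\phi_k}4,\sin\frac{\phi_k}4)$. By Lemma 9,

$$\|T_+\|=\max_{x\in\mathbb R}\sum_k\frac{\cos^2(\phi_k/4-x)}{d_k}=\frac12\Big(\sum_k\frac1{d_k}+\Big|\sum_k\frac{e^{\mathrm i\phi_k/2}}{d_k}\Big|\Big)\le\frac{2+my}{4y}.$$

Bounding $T_-$ by its Frobenius norm gives

$$\|T_-\|^2\le\sum_{k,l}\frac{\sin^2\frac{\phi_k-\phi_l}4}{d_kd_l}=\frac12\Big(\Big(\sum_k\frac1{d_k}\Big)^2-\Big|\sum_k\frac{e^{\mathrm i\phi_k/2}}{d_k}\Big|^2\Big)\le\frac{m(2+my)}{8y}.$$

Substituting these two bounds in (11) proves (8) and (9). ∎

**Lemma 11.** *Let $N\ge m+4$ and $M^*f=0$. Every $n$-periodic solution of*

$$r_t=\sum_{j=0}^{n-1}M_{t-j}e_{t-j}-f,\qquad e_{t+1}=e_t-\alpha M_t^*r_t\tag{12}$$

*satisfies $\|e_t\|\le\frac23(1+1/\sigma)\alpha m\|f\|$. In particular, $1$ is not an eigenvalue of $\Phi_\alpha$.*

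*Proof.* Write $e_t=\sum_l\omega^{lt}q_l$ and $Q=\sum_{l\ne0}\|q_l\|$. By periodicity $r_t=r$ is constant, and

$$r+f-Mq_0=\sum_{l\ne0}C_{-l}q_l,\qquad n(1-\omega^l)q_l=\alpha C_{-l}^*r.$$

The second identity gives $M^*r=0$ and $Q\le\frac12\alpha m\|r\|$. Thus $r+f$ is orthogonal to $Mq_0$, and the first identity shows that both have norm at most $Q$.

Since $\frac12\alpha m\le4m/(m+4)^2\le\frac14$, we get $\|r\|\le\frac43\|f\|$ and $Q\le\frac23\alpha m\|f\|$. Finally, $\|e_t\|\le\|q_0\|+Q\le(1/\sigma+1)Q$. The last claim is the case $f=0$. ∎

**Lemma 12.** *Let $N\ge m+18$, and let $z$ be an eigenvalue with $0\le\delta\le\alpha$ and $0\le\theta\le1/5$. Then*
$$\delta\ge\big(1-2\alpha(m+1)\big)\alpha\sigma^2 .$$

*Proof.* From $\alpha\le8/(m+18)^2$ we have

$$\alpha\le\tfrac1{40},\qquad \alpha m^2\le8,\qquad 2\alpha(m+1)\le\tfrac14.\tag{13}$$

Hence $|g_0|\le e^\delta\le1.03$ and $|v_0|\le|-\delta+\mathrm i\theta|\le0.202$. Also $|w|=e^\delta|1-\xi_0^n|\le1.03|v_0|$. For $k\ne0$ we have $2n\sin(\pi k/n)\ge4$, so

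$$|u_k|\ge|v_k|\ge2n\sin(\pi k/n)-|v_0|\ge1.88\,n\sin(\pi k/n).$$

Put $\epsilon=0.55\alpha m$ and $V=|v_0|/\alpha$. The preceding bounds give

$$\sum_{k\ne0}|g_k|\le\epsilon V,\qquad 1.03\,\alpha\sum_{l\ne0}|v_l|^{-1}\le\epsilon,\qquad \epsilon\le0.1,\qquad \epsilon^2V\le0.5.$$

Let $P=\sum_{k\ne0}\|p_k\|$ and $Q=\sum_{l\ne0}\|q_l\|$. By (7), $\|p_0-g_0Mq_0\|\le1.03Q$, and

$$P\le\epsilon V(\|q_0\|+Q),\qquad Q\le\epsilon(\|Mq_0\|+Q+P).$$

If $q_0=0$, then $Q\le0.6Q$ and every $q_l$ vanishes, which is excluded. We may therefore normalize $\|q_0\|=1$. Put $\nu=\|Mq_0\|\in[\sigma,1]$. The last display gives

$$(1-\epsilon-\epsilon^2V)Q\le\epsilon\nu+\epsilon^2V.\tag{14}$$

Taking the inner product of $q_0$ with the equation for $v_0q_0$ in (7) gives

$$|v_0/\alpha-g_0\nu^2|\le1.03\,\nu Q+\epsilon V(1+Q).\tag{15}$$

By (14), $Q\le1.5$. Then (15) gives $V\le2.58+0.25V$, so $V\le3.5$. Using (14) again, $Q\le1.16(\epsilon\nu+\epsilon^2V)\le0.16$. Now (15) becomes

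$$|v_0/\alpha-g_0\nu^2|\le1.2\,\epsilon\nu^2+1.3\,\epsilon V.$$

This implies $V\le1.15\nu^2+0.13V$. Consequently

$$V\le\tfrac43\nu^2,\qquad |v_0/\alpha-g_0\nu^2|\le3\epsilon\nu^2.$$

For $0\le j<n$ we have $|\xi_0^{-j}-1|\le1.03\,j|v_0|/n$. Averaging over $j$ gives $|g_0-1|\le0.515|v_0|\le0.7\alpha$. Finally,

$$e^{-\delta}=|1-v_0/n|^n\le\exp\Big(-\operatorname{Re}v_0+\frac{|v_0|^2}{2n}\Big),$$

and $|v_0|^2/(2n)\le0.45\alpha^2\nu^2$. Therefore

$$\delta\ge\alpha\nu^2(1-3\epsilon-1.15\alpha)\ge\alpha\sigma^2\big(1-2\alpha(m+1)\big).\qquad∎$$

**Proof of Theorem 1(a).** We first show that $\Phi_\alpha$ has no eigenvalue on the unit circle when $N\ge m+4.3$. Lemma 11 excludes $z=1$. For any other such eigenvalue, (8) with $\eta=0$ and (9) both hold.

If $y<1/6$, then (9) gives $\frac56(m+4)^2<8m+\frac23m^2$. This says $m^2-8m+80<0$, which is impossible. So $y\ge1/6$. Next, (8) gives

$$0\le m(h-y)\le2-4.3h.$$

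Since $4.3\,h(1/3)>2$, we have $y<1/3$. By concavity, $h-y\ge0.138$ on $[1/6,1/3]$. Hence

$$0.138\,my\le y(1.41-4.3y)\le0.116,$$

so $my\le0.85$. Since $N^2\ge(m+4.3)^2\ge17.2m$, inequality (9) now gives $\frac23\cdot17.2\,m\le11.4\,m$. This is false, because $m>0$.

Now consider small $\alpha$. Use the coordinates $x=e_0$ and $x'=(e_{-j}-e_0)_{1\le j<n}$. By (4),

$$\Phi_\alpha=\begin{pmatrix}I-\alpha M^*M+O(\alpha^2)&O(\alpha)\\O(\alpha)&O(\alpha)\end{pmatrix}\qquad(\alpha\to0).$$

In the norm $\|x\|+\sqrt\alpha\|x'\|$, the image of $(x,x')$ has norm at most $(1-\alpha\sigma^2+O(\alpha^{3/2}))\|x\|+O(\alpha)\|x'\|$. Thus $\rho(\alpha)<1$ for all sufficiently small $\alpha>0$.

The function $\rho$ is continuous and never equals $1$ on the interval in (a). Hence $\rho<1$ on the whole interval. ∎

**Proof of Theorem 1(b).** By (a), every nonzero eigenvalue has $\delta>0$. Those with $\delta>\alpha$ satisfy the claimed bound, since $\sigma\le1$. Assume $\delta\le\alpha$.

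Suppose that $\theta>1/5$. Then $y\ge0.099$ and $e^\delta-1\le1.02\alpha$. So $\eta\le0.13$, and

$$\tfrac52N\eta\sqrt y\le\frac{10.2}{N\sqrt y}\le1.81,\qquad Nh\ge my+18h\ge my+4.19.$$

This contradicts (8). Hence $\theta\le1/5$, and Lemma 12 applies. By (13), $2\alpha(m+1)\le1/4$. Also $2\alpha(m+1)\le16/N\le8\pi/\ln n$. Thus $2\alpha(m+1)\le\varepsilon_n$, which proves (b). ∎

## Appendix B. Proof of Theorem 2

Take the tensor (5). The singular values of $M$ are those of the Fourier blocks $\sum_t\omega^{-jt}A_{t+1}$. The upper block of (5) is unitarily equivalent to $B_t\oplus\bar B_t$, through a unitary matrix independent of $t$.

The $(k,l)$ entry of $\sum_t\omega^{-jt}B_t$ equals $\sqrt{\gamma_k\gamma_l}$ if $k-l\equiv j\pmod n$, and zero otherwise. Its singular values thus lie in $[1/K,1]$, and both endpoints occur for $j=0$. The same holds for $\bar B_t$, and the last coordinate contributes $1/K$. Hence $L=1$ and $\sigma=1/K$.

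Identify $\mathbb R^{2n}$ with $\mathbb C^n$, and let $x_0=(1,0,\dots,0)\in\mathbb C^n$. Take $n_3=1$, let every frontal slice of $\mathcal X_*$ equal $-(x_0,1)$, and set $\mathcal B=\mathcal A*\mathcal X_*$. Because $\Pi$ fixes the all-ones vector, all frontal slices of the error at time $t$ equal one vector $(x_t,\tau_t)$. The last coordinate is updated once per sweep, and $\tau_{jn}=(1-\alpha/K^2)^j$. This proves (b).

For (a), put

$$c_j=a_t^*a_{t-j}=\frac1n\sum_k\gamma_k\omega^{-kj}.$$

This sequence is $n$-periodic, with $c_{-j}=\bar c_j$ and $\sum_{j=0}^{n-1}c_j=\gamma_0=1$. Recursion (4) reads

$$x_{t+1}=x_t-\alpha\zeta_ta_t,\qquad \zeta_t=\sum_{j=0}^{n-1}c_j\,a_{t-j}^*x_{t-j}\qquad(t\ge0),$$

with $x_t=x_0$ for $t\le0$. Consequently, for every integer $t$,

$$a_t^*x_t=n^{-1/2}-\alpha\sum_{0\le l<t}c_{t-l}\zeta_l.$$

Define

$$G(\xi)=\sum_{j=0}^{n-1}c_j\xi^{-j},\qquad \tilde G(\xi)=\sum_{j=0}^{n-1}\bar c_j\xi^j,\qquad F(\xi)=\xi^n-1+\alpha G(\xi)\tilde G(\xi).$$

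Periodicity gives $\sum_{j\ge1}c_j\xi^{-j}=\tilde G(\xi)/(\xi^n-1)$. For large $|\xi|$, the series $\hat\zeta(\xi)=\sum_{t\ge0}\zeta_t\xi^{-t}$ therefore satisfies

$$\hat\zeta=\frac{n^{-1/2}}{1-\xi^{-1}}-\frac{\alpha G\tilde G}{\xi^n-1}\,\hat\zeta,\qquad\text{that is,}\qquad \hat\zeta(\xi)=\frac{\xi+\xi^2+\dots+\xi^n}{\sqrt n\,F(\xi)}.\tag{16}$$

Suppose that FSD converges to $\mathcal X_*$. Then $\zeta_t\to0$, so $\hat\zeta$ is analytic in $|\xi|>1$ and $(|\xi|-1)\hat\zeta(\xi)\to0$ as $|\xi|\downarrow1$. The rational function (16) thus has no pole in $|\xi|\ge1$.

The nonzero roots of its numerator are $n$-th roots of unity, and $F(\omega^{-k})=\alpha\gamma_k^2>0$ for every $k$. It follows that $F$ has no zero in $|\xi|\ge1$. Since $\xi^{n-1}F(\xi)$ is a polynomial of degree $2n-1$, the curve $F(e^{\mathrm i\phi})$ winds $n$ times around $0$.

On the unit circle $\tilde G=\bar G$, so $\operatorname{Im}F(e^{\mathrm i\phi})=\sin n\phi$. Consider the $2n$ arcs between consecutive zeros of $\sin n\phi$. On each, the argument of $F$ changes by $\pm\pi$ if the real endpoint values have opposite signs, and by $0$ otherwise. A total change of $2\pi n$ forces the signs to alternate. As $F(1)>0$, we conclude that

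$$F(e^{\mathrm i\pi/n})=\alpha|G(e^{\mathrm i\pi/n})|^2-2<0.\tag{17}$$

Let $\vartheta_k=(2k+1)\pi/(2n)$. Summing geometric series gives $G(e^{\mathrm i\pi/n})=\frac1n\sum_k\gamma_k(1-\mathrm i\cot\vartheta_k)$. Since $\sum_{k=0}^{n-1}\cot\vartheta_k=0$,

$$|G(e^{\mathrm i\pi/n})|\ge\Big(1-\frac1K\Big)\frac1n\sum_{2k+1\le n}\cot\vartheta_k.$$

The function equal to $\cot x$ on $(0,\pi/2]$ and to $0$ afterwards is convex. The trapezoidal rule overestimates its integral over $[\vartheta_0,\infty)$, so

$$\frac\pi n\sum_{2k+1\le n}\cot\vartheta_k\ge-\ln\sin\vartheta_0+\vartheta_0\cot\vartheta_0\ge\ln\frac{2n}\pi+\frac\pi4\ge\ln n.$$

Together with (17), this gives $\alpha<\bar\alpha$ and proves (a). ∎

## Appendix C. Proofs of Corollary 4 and Theorem 5

**Blocked case.** Apart from Lemma 7, Appendix A does not use the tensor structure. It applies to any real splitting of $M$ into at least two summands, with $L$ any common upper bound for the norms of their Fourier sums.

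Put $n'=n/s$. The Fourier sums of the block splitting are

$$C_k'=\sum_{t=0}^{n-1}\omega^{-ks\lfloor t/s\rfloor}M_t=\sum_{t=0}^{n-1}\omega^{-kt}\omega^{k(t\bmod s)}M_t,\qquad 0\le k<n'.$$

We have $C'_0=M$. For $k\ne0$, let $\theta=2\pi k/n'$ and expand

$$\omega^{k(t\bmod s)}=\sum_{l=0}^{s-1}b_le^{-2\pi\mathrm ilt/s},\qquad b_l=\frac1s\sum_{j=0}^{s-1}e^{\mathrm ij(\theta+2\pi l)/s}.$$

Then $C_k'=\sum_lb_lC_{k+ln'}$. Lemma 9 and (6), with $s$ in place of $n$, give

$$\|C_k'\|\le\sum_l|b_l|=\sum_l\frac{\sin(\theta/2)}{s\sin\frac{\theta+2\pi l}{2s}}\le1+m_s\le1+\ln s.\qquad∎$$

**Inconsistent case.** Let $e_t=\operatorname{unfold}(\mathcal X(t)-\mathcal X_{LS})$ and $f=\operatorname{unfold}(\mathcal B-\mathcal A*\mathcal X_{LS})$. The normal equations give $M^*f=0$, and $e_t$ satisfies (12).

A sweep is now an affine map with linear part $\Phi_\alpha$. By Theorem 1(a), its iterates converge linearly to its unique fixed point, which generates an $n$-periodic solution of (12). Lemma 11 and (6) bound this solution. Undoing the normalization $L=1$ gives Theorem 5. ∎

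## Appendix D. Proof of Theorem 6

Index the slices by $0,\dots,n-1$, and condition on the state before step $t$. Let $e$ be the unfolded error. Let $d_j$ be the unfolded difference between $\mathcal X(t)$ and the iterate stored for slice $j$. Define

$$D=\sum_jM_jd_j,\qquad r=Me-D,\qquad \tau^2=\sum_j\|M_jd_j\|^2,$$

$$Y=\sum_jM_j^TM_jd_j,\qquad H=\sum_jM_j^TM_j.$$

A superscript $+$ denotes the value after the step. If $i$ is drawn, then

$$\Delta=-\alpha M_i^T(r+M_id_i),\qquad e^+=e+\Delta,\qquad d_i^+=\Delta,\qquad d_j^+=d_j+\Delta\quad(j\ne i).$$

Write $R=\|r\|$ and $S=\|D\|$. Lemma 7 gives $H\preceq I$, $\|M_j\|\le1$ and $\|Y\|\le\tau$, as well as

$$n\|\mathbb E\Delta\|\le\alpha(R+\tau),\qquad n\,\mathbb E\|\Delta\|^2\le\alpha^2(R+\tau)^2.\tag{18}$$

The same index $i$ refreshes the residual and multiplies it, which biases the step. To cancel this bias, set $J=I+\alpha H$ and $\tilde e=Je-\alpha Y$. Since $Y^+=Y-M_i^TM_id_i+H\Delta$,

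$$\tilde e^+=\tilde e-\alpha M_i^Tr.$$

Let $U=\langle\tilde e,J^{-1}\tilde e\rangle$. Using $MJ^{-1}\tilde e=r+D-\alpha MJ^{-1}Y$ and Lemma 7, we obtain

$$\frac n\alpha\,\mathbb E[U^+-U]\le-2R^2+2RS+2\alpha R\tau+\alpha R^2.\tag{19}$$

Next let $W=S^2+2\tau^2$. Expanding the squares gives

$$\begin{aligned}W^+-W={}&-2\langle D,M_id_i\rangle-\|M_id_i\|^2+2\langle M^TD+2Y,\Delta\rangle\\&-2\langle(M+2M_i)^TM_id_i,\Delta\rangle+\|M\Delta\|^2+2\langle\Delta,H\Delta\rangle.\end{aligned}$$

By (18) and the Cauchy–Schwarz inequality,

$$n\,\mathbb E[W^+-W]\le-2S^2-\tau^2+2\alpha(R+\tau)(S+5\tau)+3\alpha^2(R+\tau)^2.\tag{20}$$

Set $\Psi=U+\alpha W$. Add (19) and (20), use $\alpha\le1/20$, and bound each mixed product by $xy\le(x^2+y^2)/2$. This gives

$$\frac n\alpha\,\mathbb E[\Psi^+-\Psi]\le-0.585R^2-0.9S^2-0.135\tau^2\le-\frac{\sigma^2}4\|e\|^2-\frac W{15},\tag{21}$$

where the last step uses $\sigma^2\|e\|^2\le\|r+D\|^2\le2(R^2+S^2)$.

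The number $\sqrt U=\|J^{1/2}e-\alpha J^{-1/2}Y\|$ differs from $\|J^{1/2}e\|$ by at most $\alpha\tau$. The inequality $(x+\alpha\tau)^2\le(1+\alpha)(x^2+\alpha\tau^2)$ therefore yields

$$\|e\|^2\le(1+\alpha)\Psi,\qquad \Psi\le\tfrac54\|e\|^2+\tfrac13W.$$

Since $\sigma\le1$, (21) implies $\mathbb E\Psi^+\le(1-\alpha\sigma^2/(5n))\Psi$. Initially all $d_j$ vanish, so $\Psi\le(1+\alpha)\|\mathcal X_*\|_F^2$. Iterating the expectation and using $(1+\alpha)^2\le1.11$ proves the theorem. ∎
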